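# Why Do Transformers Need Fewer Samples than Feedforward and Recurrent Networks? A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi-Hosseini, Sanford, Wu and Erdogdu proved a hierarchy of sample complexities among Transformers, recurrent networks and feedforward networks. In their task, each output depends on $q$ out of $N$ tokens, named in the prompt. We derive the whole hierarchy from two elementary lemmas and direct Gaussian calculations. Our main observation is that recurrent and feedforward networks fail for the same reason: norm minimization on $n$ samples leaves a matrix of rank at most $n$ between the tokens and the prediction. For recurrent networks, this replaces a random packing argument and a comparison with an interpolating network, and it gives a lower bound that holds for every training set. Both upper bounds follow from one union bound over a net of parameters. An exact ReLU gate removes all approximation theory from the recurrent construction.

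## 1 Introduction

Attention lets a network decide from its input which tokens to read. Mousavi-Hosseini, Sanford, Wu and Erdogdu [MSWE25] showed that this ability saves samples, even against competitors with unlimited computation. They introduced $q$-Sparse Token Regression ($q$STR) and used it to separate three architectures.

Their proof treats each architecture with its own machinery:

- The upper bounds use layerwise covering numbers, Rademacher complexity and, for recurrent networks (RNNs), quantitative universal approximation.
- The lower bound for feedforward networks (FFNs) is a short argument about linear spans.
- The RNN lower bound uses a random packing to show that accurate networks have large norm. It then builds an interpolating network of smaller norm, with a case distinction on the width.

This leads to our question:

> *Can the span argument also explain why recurrent networks fail, and how little is then needed for the whole hierarchy?*

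| Statistical model | Feedforward | RNN | Transformer |
|---|---|---|---|
| Simple-$q$STR | ✗ (Theorem 6) | ✓ (Theorem 7) | ✓ (Theorem 4) |
| $q$STR | ✗ (Theorem 6) | ✗ (Theorem 9) | ✓ (Theorem 4) |

*Table 1: The hierarchy of [MSWE25]. A ✓ means polylogarithmic dependence on $N$, and a ✗ means that $N^{\Omega(1)}$ samples are necessary.*

### 1.1 Our Contributions

We give a self-contained proof of the following result. Statements 1–9 carry the numbers of their counterparts in the March 2025 arXiv version of [MSWE25].

**Theorem 1 (Informal; [MSWE25]).** *For the architectures and learning rules defined below:*

- *One attention layer with $H\ge q$ heads learns $q$STR from a number of samples polylogarithmic in $N$. With $H<q$, there are $q$STR models that no amount of data lets it learn.*
- *RNNs learn simple-$q$STR from a number of samples polylogarithmic in $N$. At every width, they need $N^{\Omega(1)}$ samples for general $q$STR.*
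- *At every width, FFNs need $\Omega(Nd)$ samples for simple-$q$STR with $d$-dimensional tokens.*

Three changes shorten the proof.

1. **One span lemma gives both sample lower bounds.** The readout of a min-norm RNN sees only $n$ directions of the hidden state. It therefore has few essentially different answers, and Jensen's inequality shows that these cannot approximate a Gaussian vector in dimension $N-1$.
2. **One net gives both upper bounds.** We cover the parameter set once and apply Markov's inequality. There is no symmetrization, chaining or matrix sparsification.
3. **The RNN retrieves tokens exactly.** Comparing positions by $\ell_1$ distance takes a few ReLUs, so no product has to be approximated.

The conclusions also improve. Estimation errors decay as $1/n$ rather than $1/\sqrt n$. The RNN lower bound holds for every training set, with an explicit exponent and no restriction on width. One conditioning argument strengthens both of the original lower bounds on the number of heads. Two points of bookkeeping in the original Transformer bound are discussed after Theorem 4.

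### 1.2 Related Work

The closest work is [MSWE25], which contains the only earlier proof of Theorem 1 that we know. From it we keep the attention construction, the hard distributions, the use of conditional variances, the FFN argument, and the plan of accumulating tokens in a stable recurrent state. The idea of bounding the metric entropy of the hidden state is also theirs.

**Expressivity of Transformers.** The task descends from sparse averaging [SHT23] and sparse token selection [WWHL24]. Memory lower bounds for recurrent models appear in [SHT23, BHBK24] and, for real-valued states, in [ACE26]. An exact head hierarchy for parity in attention-only models is proved in [RST26]. These lower bounds concern model size rather than sample size.

**Statistical Separation.** Norm-based generalization bounds for Transformers are given in [EGKZ22, TT23], and VC bounds for hard attention in [YSL26]. The comparison of interpolation cost with representation cost in [MSWE25] follows [POW+24].

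Our individual tools are classical. The span lemma is the representer argument [SHS01], used for sample lower bounds in [WV05] and related to the low-rank bias of weight decay [GSGP22]. Nets combined with multiplicative deviation bounds go back at least to [Hau92]. Inequality (5) is a weak form of the Gaussian rate–distortion converse [Sha59], and gate (2) is the folklore "big-$M$" device. We prove everything that we use.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\sigma(t)=t_+$ for the ReLU. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides polylogarithmic factors. A ReLU network of depth $L$ is a map $v\mapsto W_L\sigma(\cdots\sigma(W_1v+b_1)\cdots+b_{L-1})$. Throughout, $N\ge2$.

## 2 Problem Setup

**Statistical Model.**

**Definition 2 ($q$STR).** *A prompt $p=(x_i,t_i)_{i\in[N]}$ consists of random tokens $x_i\in\mathbb R^d$ and pointers $t_i\in[N]^q$. Its labels are $y_j=g(x_{t_{j1}},\dots,x_{t_{jq}})$. The model is* simple *if all the $t_j$ in a prompt coincide.*

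Let $n$ be the sample size. The upper bounds use the following assumptions. The first is slightly weaker than in [MSWE25], which bounds all moments of the labels.

**Assumption 1.** For an absolute constant $C_x$, all $i$ and all $\gamma\ge1$, we have $(\mathbb E\|x_i\|^\gamma)^{1/\gamma}\le\sqrt{C_xd\gamma}$ and $\mathbb E y_i^6\lesssim1$.

Put
$$r=\sqrt{3eC_xd\log(nN)},\qquad \rho=\max_i\|x_i\|,$$
and call a prompt *typical* if $\rho\le r$.

**Assumption 2.** There is a network $\tilde g(v)=a_g^\top\sigma(W_gv+b_g)$ of width $m_g$, with $\|a_g\|\le r_a/\sqrt{m_g}$ and $\|(W_g,b_g)\|\le r_w\sqrt{m_g}$, such that $|g-\tilde g|^2\le\varepsilon_g$ whenever all $q$ arguments have norm at most $r$.

**Empirical Risk Minimization.** We observe $n$ independent labelled prompts and independent uniform positions $j^{(1)},\dots,j^{(n)}$. A predictor $f_\theta$ with parameter vector $\theta$ has population and point-wise empirical risks
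$$\mathcal R(\theta)=\frac1N\mathbb E\|f_\theta(p)-y\|^2,\qquad \hat{\mathcal R}_n(\theta)=\frac1n\sum_{i=1}^n\Big(f_\theta(p^{(i)})_{j^{(i)}}-y^{(i)}_{j^{(i)}}\Big)^2.$$
A *constrained ERM* minimizes $\hat{\mathcal R}_n$ over a set $\varTheta$. A *min-norm $\varepsilon$-ERM* minimizes $\|\theta\|$ subject to $\hat{\mathcal R}_n(\theta)\le\inf\hat{\mathcal R}_n+\varepsilon$. In the latter rule, $\theta$ may range over the whole parameter space or over a ball centered at zero.

## 3 Transformers

**Positional encoding.**

**Assumption 3.** The unit vectors $\omega_1,\dots,\omega_N\in\mathbb R^{d_e}$, with $d_e=\Theta(\log N)$, satisfy $|\langle\omega_i,\omega_j\rangle|\le1/2$ for $i\ne j$.

Token $i$ is presented as
$$z_i=\big(x_i,\ \sqrt{d/q}\,(\omega_i,\omega_{t_{i1}},\dots,\omega_{t_{iq}})\big)\in\mathbb R^{D_e},\qquad D_e=d+(q+1)d_e.$$
In particular, $\|z_i\|^2\le\rho^2+2d$.

**Multi-head attention.** Head $k\in[H]$ has a query-key matrix $A_k\in\mathbb R^{D_e\times D_e}$. At position $j$, the Transformer computes
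$$\pi_{ki}=\frac{\exp(z_j^\top A_kz_i)}{\sum_l\exp(z_j^\top A_kz_l)},\qquad o_k=\sum_i\pi_{ki}z_i,\qquad f_\theta(p)_j=a^\top\sigma(Wo+b),$$
where $o=(o_1,\dots,o_H)$ and $a,b\in\mathbb R^m$. The vector $\theta=(A_1,\dots,A_H,a,W,b)$ has $M=HD_e^2+m(HD_e+2)$ entries.

### 3.1 Limitations of Fewer than $q$ Heads

**Proposition 3.** *Let $q<N/2$. Take independent $x_i\sim\mathcal N(0,I_d)$ for $i<N/2$, and $x_i=0$ otherwise. For all $j$, let $t_j=(1,\dots,q)$ and $y_j=(qd)^{-1/2}\sum_{k=1}^q(\|x_{t_{jk}}\|^2-d)$. Then every Transformer with $H$ heads satisfies*
$$\mathcal R(\theta)\ge\Big(1-\frac Hq\Big)_+\Big(1-\frac Hd\Big)_+\ge1-\frac{(q+d)H}{qd}.$$
*If the blocks of each $A_k$ that couple tokens with encodings vanish, then $\mathcal R(\theta)\ge1-H/q$ for every $d$.*

Thus $q$ heads are necessary as soon as $d\ge q$, with no restriction on the attention matrices. The reason is that the scores see at most $H$ directions in $\mathbb R^d$, and the averages see at most $H$ directions in $\mathbb R^q$. The proof is in Appendix A.2.

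### 3.2 Learning Guarantees with at Least $q$ Heads

Set
$$\beta=2\log\big(1+2r_ar_wrN\sqrt{qn}\big),\qquad R_0^2=\frac{r_a^2}{m_g}+m_gr_w^2+\frac{\beta^2d_eq^3}{d^2}.$$

**Theorem 4.** *Suppose Assumptions 1–3 hold, $H\ge q$, $m\ge m_g$ and $R\ge\max(1,R_0)$. With probability at least $1-n^{-1/2}$, every constrained ERM over $\{\|\theta\|\le R\}$ satisfies*
$$\mathcal R(\hat\theta)\lesssim\varepsilon_g+\tilde O\Big(\frac{R^4HdM}{n}\Big).$$

The proof is in Appendix A.1. We compare the statement with [MSWE25, Theorem 4], where $H=q$ and $m=m_g$, so that $M=\tilde O(m_gq(d+q)+q^3+qd^2)$.

- Up to logarithms, the estimation error stated there is $E=R^2qd\sqrt{M/n}$, and ours is $E^2/(qd)$. Ours is at least as good whenever $E\le qd$. For larger $E$, the stated bound is no better than the $O(1)$ risk of the zero predictor, and we do not claim it.
- The squared radius printed there has $q^2/d$ in place of $q^3/d^2$. For $q\le d$, our theorem covers that radius. For $q>d$ we need the larger value. So does the original construction, whose attention matrices have total squared norm of order $q^3/d^2$, up to logarithms.

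## 4 Feedforward Neural Networks (FFNs)

An FFN predicts $f(T,Wx)\in\mathbb R^N$. Here $x\in\mathbb R^{Nd}$ stacks the tokens, $T$ lists the pointers, $W$ has any number of rows, and $f$ is arbitrary. Let $\hat{\mathcal L}(f,W)$ be its empirical risk under any loss, either point-wise or averaged over positions.

**Definition 5.** *The class $\mathcal A$ contains two kinds of algorithms: those whose output satisfies $\nabla_W\hat{\mathcal L}(f,W)+\lambda W=0$ for some $\lambda>0$, and those that minimize $\|W\|$ subject to $\hat{\mathcal L}(f,W)\le\varepsilon$ for some $\varepsilon\ge0$.*

**Theorem 6.** *Consider simple-1STR with $x\sim\mathcal N(0,I_{Nd})$, an independent uniform pointer $t$, and labels $\langle u,x_t\rangle$. For every algorithm in $\mathcal A$ and every realization of the training prompts, there is a unit vector $u$ for which the trained network has risk at least $1-n/(Nd)$.*

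The trained first layer sees at most $n$ of the $Nd$ input directions, while the label may lie along any coordinate. Appendix B gives the calculation.

## 5 Recurrent Neural Networks

A bidirectional RNN has two states at position $j$. The state $h_j^\to$ is computed from the positions before $j$, and $h_j^\leftarrow$ from those after $j$. We write $h_j=(h_j^\to,h_j^\leftarrow)\in\mathbb R^{2d_h}$.

### 5.1 RNNs learn simple-$q$STR

Let $\Pi$ be the Euclidean projection onto the ball of radius $r_h$. Starting from $h_1^\to=h_N^\leftarrow=0$, set
$$h_{i+1}^\to=\Pi\big(h_i^\to+f^\to(h_i^\to,z_i)\big),\qquad h_{i-1}^\leftarrow=\Pi\big(h_i^\leftarrow+f^\leftarrow(h_i^\leftarrow,z_i)\big),\qquad f_\theta(p)_j=f_y(h_j,z_j),$$
where $f^\to,f^\leftarrow,f_y$ are ReLU networks.

The set $\varTheta_{\rm RNN}$ imposes $\|\theta\|\le R$ and, for each transition network,
$$\|W_L\|_{\rm op}\cdots\|W_2\|_{\rm op}\|W_{1,h}\|_{\rm op}\le\alpha.$$
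Here $W_{1,h}$ is the block of $W_1$ that acts on the state. Each transition network is therefore $\alpha$-Lipschitz in the state.

**Theorem 7.** *Suppose Assumptions 1–3 hold for a simple-$q$STR model. Take $d_h=qd$, $r_h=r\sqrt q$, transitions of depth 3, a readout of depth 4, and any $0\le\alpha\le1/N$. There are widths and a radius $R$, all polynomial in $d,q,m_g,r_a,r_w,\log(nN)$, such that with probability at least $1-n^{-1/2}$, every constrained ERM over $\varTheta_{\rm RNN}$ satisfies*
$$\mathcal R(\hat\theta)\lesssim\varepsilon_g+\frac{\operatorname{poly}(d,q,m_g,r_a,r_w,\log(nN))}{n}.$$

In a simple model, each token can tell from its own pointers whether it will be needed, and can add itself to the state if so. The proof is in Appendix C.1.

### 5.2 RNNs need many samples for general $q$STR

Consider 1STR with $x\sim\mathcal N(0,I_{Nd})$ and $y_j=\langle u,x_{t_j}\rangle$ for a unit vector $u$. The pointers are uniform, and independent of each other and of $x$.

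The transitions may now be arbitrary parameterized functions of the state, token, pointer and position. As in [MSWE25, Theorem 9], both states are normalized to lie in the unit ball.

**Proposition 8.** *Suppose the prediction at each position $j$ is $F(Ph_j,x_j,t_j,j)$, where $P$ is an orthogonal projection of rank at most $s$ and $F$ is $\Lambda$-Lipschitz in its first argument. Then*
$$\mathcal R\ge\frac3{16}-\frac{s\log(1+12\Lambda)}N.$$

Taking $P=I$ recovers the width lower bound of [MSWE25]. To bound the sample size, we show that training supplies such a $P$ of rank at most $n$. Following [MSWE25], let the readout have depth $L\ge2$:
$$f_\theta(p)_j=W_L\sigma\big(\cdots\sigma(Uh_j+W_y\tilde z_j+b_1)\cdots+b_{L-1}\big).\tag{1}$$
Here $\tilde z_j$ consists of $x_j$ and any encoding of $(t_j,j)$. The vector $\theta$ lists the readout weights and the separate transition parameters.

**Theorem 9.** *For every width, every training set and every $\varepsilon\ge0$, each min-norm $\varepsilon$-ERM of $\hat{\mathcal R}_n$ satisfies*
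$$\mathcal R(\hat\theta)\ge\frac3{16}-\frac{n\log(1+12\|\hat\theta\|^L)}N.$$
*In particular, if $\|\hat\theta\|\le e^{N^c/L}$ with $0\le c<1$, then $\mathcal R(\hat\theta)\ge1/8$ for all $n\le N^{1-c}/64$.*

The norm hypothesis is the one in [MSWE25, Theorem 9]. That theorem also assumes $d_h\le e^{N^c}$ and $L=O(1)$, and its conclusion holds with constant probability. Our proofs are in Appendices C.2 and C.3.

**Remark.** The original proof passes through a lower bound on $\|U\|_{\rm op}$, which we neither use nor claim. That step bounds the packing number of the Euclidean unit ball, at a fixed scale, by a polynomial in the dimension [MSWE25, Appendix D]. The true growth is exponential, so avoiding the step also closes a gap.

The next corollary is not needed for Theorem 1. It shows that for wide networks the norm hypothesis can be dropped, and the bound becomes nearly linear.

**Corollary 10.** *Suppose the first hidden layer of (1) has at least $n$ units, any other hidden layers have at least two, and $\theta$ is unconstrained. There is $c_L>0$, depending only on $L$, such that for $n\le c_LN/\log N$, with probability at least $1-3/N$, every min-norm $\varepsilon$-ERM has risk at least $1/8$.*

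## 6 Conclusion

Both sides of the hierarchy come from counting dimensions. An architecture succeeds when few parameters suffice to retrieve the relevant tokens. It fails when training leaves only $n$ directions to carry about $N$ independent Gaussian values.

Like the original, our RNN lower bound concerns the point-wise empirical risk. If all $N$ labels of each prompt are used, the rank bound becomes $nN$ and a different argument is needed.

## A Details of Section 3

The two lemmas used in Appendices A–C are stated and proved in Appendix D, which can be read first.

### A.1 Proof of Theorem 4

We check the three conditions of Lemma 12.

*(i) Approximation.* For $k\le q$, give $A_k$ a single nonzero block $(\beta q/d)I_{d_e}$, placed so that
$$z_j^\top A_kz_i=\beta\langle\omega_{t_{jk}},\omega_i\rangle.$$
Each $i\ne t_{jk}$ then receives weight at most $e^{-\beta/2}$. On a typical prompt, the token part of $o_k$ is therefore within $2rNe^{-\beta/2}$ of $x_{t_{jk}}$.

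Let the readout apply $\tilde g$ to these $q$ token parts, and set all unused weights to zero. This defines $\theta^*$ with $\|\theta^*\|\le R_0$. Since $\tilde g$ is $r_ar_w$-Lipschitz, the error is at most
$$\sqrt{\varepsilon_g}+2r_ar_wrN\sqrt q\,e^{-\beta/2}\le\sqrt{\varepsilon_g}+n^{-1/2}=:\eta.$$

*(iii) Growth.* Each $o_k$ is a convex combination of the $z_i$, so $|f_\theta(p)_j|\le R^2\sqrt{1+H(\rho^2+2d)}$. We may take $B=R^2\sqrt{1+H\zeta^2}$, where $\zeta^2=r^2+2d$.

*(ii) Lipschitz dependence.* The derivative of $o_k$ with respect to $A_k$ in a direction $V$ is
$$\sum_i\pi_{ki}\Big(s_i-\sum_l\pi_{kl}s_l\Big)z_i,\qquad s_i=z_j^\top Vz_i.$$
On a typical prompt its norm is at most $2\zeta^3\|V\|$. The readout is $R^2$-Lipschitz in $o$ and $2B$-Lipschitz in $(a,W,b)$. So $K=2R^2\zeta^3+2B$ suffices.

Since $B^2=\tilde O(R^4Hd)$, Lemma 12 gives the theorem. ∎

### A.2 Proof of Proposition 3

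Let $X\in\mathbb R^{q\times d}$ have rows $x_1,\dots,x_q$, and fix $j\ge N/2$. The query $z_j$ and all encodings are deterministic. Hence the score that head $k$ gives to token $i$ is a constant plus $\langle w_k,x_i\rangle$, for a deterministic $w_k\in\mathbb R^d$. Let $Q$ be the orthogonal projection onto $\{w_1,\dots,w_H\}^\perp$.

Condition on $X(I-Q)$ and on the tokens outside $X$. This fixes all attention weights and leaves the law of $XQ$ unchanged. Let $Q'$ project $\mathbb R^q$ onto the orthogonal complement of the $H$ vectors $(\pi_{k1},\dots,\pi_{kq})$. Condition further on $(I-Q')XQ$. Now every $o_k$ is fixed, and so is the prediction.

The remaining component $Q'XQ$ is a standard Gaussian in a space of dimension
$$\nu=\operatorname{rank}Q'\cdot\operatorname{rank}Q\ge(q-H)_+(d-H)_+.$$
By Pythagoras, $\|X\|^2$ is conditionally a constant plus a $\chi^2_\nu$ variable. Thus $y_j$ has conditional variance $2\nu/(qd)$, which bounds the conditional squared error from below. At least half of the positions satisfy $j\ge N/2$, and the first claim follows.

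If the coupling blocks vanish, then $x_j=0$ gives $w_k=0$ for all $k$. In that case $Q=I$ and $\nu\ge(q-H)d$. ∎

## B Proof of Theorem 6

Let $P$ project onto the span of the $n$ stacked training inputs. This projection does not depend on $u$. Lemma 11, applied with $f$ fixed, gives $W=WP$. So the prediction is a function of $(t,Px)$.

Given $t$, the label is $\langle v,x\rangle$ with $v=e_t\otimes u$. Its component $\langle(I-P)v,x\rangle$ is independent of $Px$ and has variance $1-\|Pv\|^2$. Averaged over $u\in\{e_1,\dots,e_d\}$, the risk is therefore at least
$$1-\frac1{Nd}\sum_{t=1}^N\sum_{k=1}^d\|P(e_t\otimes e_k)\|^2=1-\frac{\operatorname{tr}P}{Nd}\ge1-\frac n{Nd}.\qquad∎$$

## C Proofs of Section 5

### C.1 Proof of Theorem 7

We again check the conditions of Lemma 12.

*(i) Approximation.* Write $(\tau_1,\dots,\tau_q)$ for the common pointer, and let $\Delta_{ik}=\|\omega_i-\omega_{\tau_k}\|_1$. This is zero if $i=\tau_k$. Otherwise it is at least $\|\omega_i-\omega_{\tau_k}\|\ge1$. Hence, on a typical prompt,
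$$\psi_k(z_i):=\sigma(x_i-r\Delta_{ik}\mathbf 1)-\sigma(-x_i-r\Delta_{ik}\mathbf 1)=\begin{cases}x_i,&i=\tau_k,\\0,&i\ne\tau_k.\end{cases}\tag{2}$$
The identities $|v|=\sigma(v)+\sigma(-v)$ and $v=\sigma(v)-\sigma(-v)$ show that $\psi=(\psi_1,\dots,\psi_q)$ is a ReLU network of depth 3.

Take $f^\to=f^\leftarrow=\psi$. Then $W_{1,h}=0$, so the constraint involving $\alpha$ holds. In every partial sum of the $\psi(z_i)$, block $k$ is either $0$ or $x_{\tau_k}$. Such a sum has norm at most $r_h$, so $\Pi$ never changes it. Therefore
$$h_j^\to+h_j^\leftarrow+\psi(z_j)=\sum_{i=1}^N\psi(z_i)=(x_{\tau_1},\dots,x_{\tau_q}).$$
The readout forms the left side with two hidden layers and applies $\tilde g$ with a third. This gives $\eta=\sqrt{\varepsilon_g}$. The widths are $O(q(d+d_e)+m_g)$ and all weights are polynomially bounded. Choose a polynomial $R\ge1$ that bounds the norm of this parameter vector.

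*(iii) Growth.* Consider a ReLU network of depth at most 4, with parameter norm at most $R$ and input $v$. By induction over the layers, its activations and output have norm at most $\operatorname{poly}(R)(1+\|v\|)$. The states always have norm at most $r_h$, so we may take $B=\operatorname{poly}(R,r,q,d)$.

*(ii) Lipschitz dependence.* Such a network is $R^4$-Lipschitz in $v$. Changing one layer at a time shows that it is $\operatorname{poly}(R)(1+\|v\|)$-Lipschitz in its parameters.

Fix a typical prompt, and let $\delta_i$ be the distance between the forward states under $\theta,\theta'\in\varTheta_{\rm RNN}$. Since $\Pi$ is 1-Lipschitz,
$$\delta_1=0,\qquad\delta_{i+1}\le(1+1/N)\delta_i+K_0\|\theta-\theta'\|,\qquad K_0=\operatorname{poly}(R,r,q,d).$$
Thus $\delta_i\le eNK_0\|\theta-\theta'\|$, and the same holds for the backward states. We may take $K=N\operatorname{poly}(R,r,q,d)$.

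The bound in Lemma 12 depends on $K$ only through its logarithm, so the theorem follows. ∎

### C.2 Proof of Proposition 8

We may assume $\Lambda>0$. Fix $j$ and condition on $x_j$ throughout. List the correct answers and the network's answers to all pointers other than $j$:
$$\xi=(\langle u,x_i\rangle)_{i\ne j}\sim\mathcal N(0,I_{N-1}),\qquad\Phi(h)=(F(h,x_j,i,j))_{i\ne j}.$$
The state $h_j$ is computed without reading position $j$. So $t_j$ is uniform and independent of $(\xi,h_j)$, and the mean squared error at position $j$ is at least
$$\frac1N\mathbb E\|\xi-\Phi(Ph_j)\|^2.\tag{3}$$

The vector $Ph_j$ lies in a ball of radius $\sqrt2$ and dimension at most $s$. Let $V$ be the image under $\Phi$ of a $1/(4\Lambda)$-net of this ball. The set $V$ does not depend on $\xi$, and by (6) we can arrange $|V|\le(1+12\Lambda)^s$. Since $\Phi$ is $\Lambda\sqrt N$-Lipschitz, $\Phi(Ph_j)$ is always within $\sqrt N/4$ of $V$. Hence
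$$\min_{v\in V}\|\xi-v\|^2\le2\|\xi-\Phi(Ph_j)\|^2+N/8.\tag{4}$$

On the other hand, $\mathbb E e^{\langle\xi,v\rangle-\|v\|^2/2}=1$ for every $v$. Bounding a maximum of exponentials by their sum and applying Jensen's inequality gives
$$\mathbb E\min_{v\in V}\|\xi-v\|^2=N-1-2\,\mathbb E\max_{v\in V}\Big(\langle\xi,v\rangle-\frac{\|v\|^2}2\Big)\ge N-1-2\log|V|.\tag{5}$$
By (4) and (5), the quantity (3) is at least
$$\frac7{16}-\frac1{2N}-\frac{\log|V|}N\ge\frac3{16}-\frac{s\log(1+12\Lambda)}N.$$
Average over $x_j$ and $j$. ∎

### C.3 Proof of Theorem 9

Freeze every parameter of $\hat\theta$ except $U$. The states do not depend on $U$. So $\hat{\mathcal R}_n$ depends on $U$ only through its products with the $n$ vectors $h_{j^{(i)}}(p^{(i)})$. Lemma 11 gives $\hat U=\hat UP$, where $P$ projects onto their span.

The readout (1) thus sees only $Ph_j$. Its Lipschitz constant in the state is at most the product of $L$ matrix norms, hence at most $\|\hat\theta\|^L$. Proposition 8 with $s=n$ proves the first claim. The second follows from $\log(1+12e^{N^c})\le N^c+\log13\le4N^c$. ∎

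**Proof of Corollary 10.** We may assume $n\le N$. Let $v_i$ be the first coordinate of the token at the queried position of sample $i$, and let $\ell_i$ be the label there. All of these are standard Gaussians, and the $v_i$ are independent.

By Chebyshev's inequality, all $|v_i|$ and $|\ell_i|$ are at most $N$, except with probability $2/N$. The density of each difference $v_i-v_k$ is below $1/2$. So all gaps between the $v_i$ are at least $N^{-3}$, except with probability $1/N$.

Sort the samples by $v_i$ and set $v_0=v_1-1$. The polygonal line through $(v_0,0),(v_1,\ell_1),\dots,(v_n,\ell_n)$ has the form $\sum_{i=1}^na_i\sigma(v-v_{i-1})$ with $|a_i|\le4N^4$. The readout can compute this function, passing its value $w$ through any further layers as $\sigma(w)-\sigma(-w)$. Set all other parameters to zero.

The resulting network has zero empirical risk and norm at most $\sqrt L\,N^{O(1)}$. The same bound therefore holds for $\|\hat\theta\|$, and Theorem 9 finishes the proof. ∎

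## D Auxiliary Lemmas

Every subset of a ball of radius $R$ in $\mathbb R^M$ contains a $\delta$-net of size at most
$$(1+2R/\delta)^M.\tag{6}$$
Indeed, take a maximal $\delta$-separated subset. The open balls of radius $\delta/2$ around its points are disjoint and lie in a ball of radius $R+\delta/2$, so (6) follows by comparing volumes.

**Lemma 11 (Span).** *Suppose $G(W)$ depends on the matrix $W$ only through $Wv_1,\dots,Wv_n$. Let $P$ be the orthogonal projection onto the span of the $v_i$. Then $W=WP$ in each of the following cases:*

- *$W$ has least norm among the matrices with the same value of $G$;*
- *$\nabla G(W)+\lambda W=0$ for some $\lambda>0$.*

**Proof.** The function $G$ is constant along the direction $W^\perp=W(I-P)$. In the first case, use $G(WP)=G(W)$ and $\|W\|^2=\|WP\|^2+\|W^\perp\|^2$. In the second, $0=\langle\nabla G(W),W^\perp\rangle=-\lambda\|W^\perp\|^2$. ∎

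**Lemma 12 (Net).** *Suppose Assumption 1 holds. Let $B,K,R\ge1$ and $\theta^*\in\varTheta\subseteq\{\theta\in\mathbb R^M:\|\theta\|\le R\}$. Assume that for all $j\in[N]$ and $\theta,\theta'\in\varTheta$:*

*(i) $|f_{\theta^*}(p)_j-y_j|\le\eta$ on typical prompts;*

*(ii) $|f_\theta(p)_j-f_{\theta'}(p)_j|\le K\|\theta-\theta'\|$ on typical prompts;*

*(iii) $|f_\theta(p)_j|\le B\max(1,\rho/r)$ on all prompts.*

*Then, with probability at least $1-n^{-1/2}$, every constrained ERM over $\varTheta$ satisfies*
$$\mathcal R(\hat\theta)\lesssim\eta^2+\frac{B^2M\log(2nKR)}n.$$

**Proof.** Regard $f_\theta$ and $y$ as functions of a prompt and a uniform position.

*Atypical prompts.* Let $\gamma=3\log(nN)\ge2$, so that $r^2=eC_xd\gamma$. Assumption 1 at orders $\gamma$ and $3\gamma$ gives
$$\mathbb P(\rho>r)\le Ne^{-\gamma/2}=n^{-3/2}N^{-1/2},\qquad\|\rho/r\|_{L^6}\le\|\rho/r\|_{L^{3\gamma}}\le N^{1/(3\gamma)}\sqrt{3/e}\le2.$$
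By Hölder's inequality and (iii), atypical prompts contribute at most
$$\|f_\theta-y\|_{L^6}^2\,\mathbb P(\rho>r)^{2/3}\lesssim B^2/n$$
to the risk of any $\theta\in\varTheta$. Also, all $n$ training prompts are typical, except with probability $(2n)^{-1/2}$.

*Typical prompts.* Write $\|f\|_\circ^2=\mathbb E[f^2\mathbf 1_{\rho\le r}]$, and let $\|f\|_n^2$ be its empirical counterpart. Let $\mathcal C\subseteq\varTheta$ be a $1/(K\sqrt n)$-net with $|\mathcal C|\le(1+2KR\sqrt n)^M$.

For $\theta\in\mathcal C$, the variable $Z=(f_\theta-f_{\theta^*})^2\mathbf 1_{\rho\le r}/(4B^2)$ lies in $[0,1]$. On this interval $e^{-z}\le1-z/2$, so $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. The sample values $Z_1,\dots,Z_n$ therefore satisfy $\mathbb E\exp(n\mathbb EZ/2-\sum_iZ_i)\le1$. By Markov's inequality and a union bound, except with probability $1/(4n)$,
$$\|f_\theta-f_{\theta^*}\|_\circ^2\le2\|f_\theta-f_{\theta^*}\|_n^2+\frac{8B^2\log(4n|\mathcal C|)}n\qquad\text{for all }\theta\in\mathcal C.\tag{7}$$
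The two failure probabilities sum to at most $n^{-1/2}$. Assume that neither failure occurs.

By (i) and the optimality of $\hat\theta$, we have $\|f_{\hat\theta}-y\|_n\le\|f_{\theta^*}-y\|_n\le\eta$. Let $\theta\in\mathcal C$ be nearest to $\hat\theta$. Then (i), (ii) and the triangle inequality give
$$\|f_\theta-f_{\theta^*}\|_n\le2\eta+n^{-1/2},\qquad\|f_{\hat\theta}-y\|_\circ\le\|f_\theta-f_{\theta^*}\|_\circ+\eta+n^{-1/2}.$$
Combine these with (7), and add the contribution of the atypical prompts. ∎
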